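# The minimax cost of one false positive in propensity screening with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step methods for ultrahigh dimensional data with responses missing at random first screen the covariates of the propensity score, and then adjust for those retained. This paper shows that one false positive in the first step gives the same minimax exponent as omitting that step. Suppose that the propensity score is bounded away from zero and $\beta$-Hölder in a fixed number $s$ of the $p$ covariates. Suppose also that their density on the unit cube is $2\beta$-Hölder and bounded below, and that $\log p=n^{o(1)}$. The joint law is otherwise unrestricted. If at least $s+1$ covariates are retained, the optimal rate for the response distribution is $n^{-v^*+o(1)}$, where
$$v^*=\min[1/2,\ \max\{\beta/s,\ 2\beta/(4\beta+s)\}].$$
For $s>2\beta$, the lower bound holds even with marginal signals of constant size and a three-parameter outcome regression, for which the rate without the false positive is root-$n$. In this example the false positive often equals a true covariate. A second example, with a nearly uniform joint density, also excludes the root-$n$ rate for every $s>2\beta$. For $\beta=2$ and $s\ge7$, no estimator of the marginal distance correlations uniformly attains all the exponents $v<1/3$ stated by Xia and Tang (2023).

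*Key words and phrases:* Distance correlation, Minimax lower bound, Missing at random, Moment matching, Propensity score, Ultrahigh dimensional data.

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding most of them. Fan and Lv (2008) ranked predictors by marginal correlation. Model-free alternatives include distance correlation (Li, Zhong and Zhu, 2012) and the mean-variance index (Cui, Li and Zhong, 2015). The standard guarantee is sure screening: no important predictor is lost. A few false positives are regarded as harmless.

With responses missing at random, screening acquires a second task, which is to find the covariates that drive the missingness. Lai et al. (2017) screened these covariates and then used inverse probability weighting. Xia and Tang (2023) screened them by the mean-variance index. They then estimated the response distribution by the kernel imputation of Cheng and Chu (1996), and used it to compute distance correlations. Their Theorem 1 asks only that the retained set contain the true one. It states an error of order $n^{-v}$ for any $v<1/3$, with no restriction on the number $s$ of propensity covariates.

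The limits of estimation are well studied when these covariates are known. If the outcome regression is $\alpha$-Hölder and the propensity score is $\beta$-Hölder, the exponent for the response mean is at most $\min\{1/2,(2\alpha+2\beta)/(2\alpha+2\beta+s)\}$ (Robins et al., 2009). This is attained when the covariate density is smooth enough (Robins et al., 2017). A smooth outcome regression therefore permits the root-$n$ rate in any fixed dimension. Uncertainty among finitely many parametric propensity models does not affect the rate either (Han and Wang, 2013). To our knowledge, no earlier result gives the rate when a nonparametric propensity score is only known to depend on some of the retained covariates.

This paper shows that the answer is governed by
$$
v^*=\begin{cases}1/2,& s\le2\beta,\\ \beta/s,& 2\beta<s\le4\beta,\\ 2\beta/(4\beta+s),& s>4\beta.\end{cases}\tag{1.1}
$$
Throughout, $s$ is fixed, the covariates lie in a cube, and the propensity score is bounded away from zero. There are three results. First, one false positive rules out every exponent above $v^*$, even when the regression on the true covariates is parametric. For $s>2\beta$, this exponent is smaller than the bound of Robins et al. (2009) for every $\alpha\ge0$. For example, when $\beta=2$ and $s=8$, one false positive turns $n^{-1/2}$ into $n^{-1/4+o(1)}$. Second, every exponent below $v^*$ is attainable with no first step when $\log p=n^{o(1)}$. For $s>4\beta$ this uses a $2\beta$-Hölder density that is bounded below. Third, although our main example has a singular covariate law, the root-$n$ rate fails for all $s>2\beta$ even when the joint density is nearly uniform.

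The proofs use several earlier ideas. Mixtures of local perturbations come from Birgé and Massart (1995) and Robins et al. (2009). Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999), and our division by the hidden weight resembles a device of Wu and Yang (2019). Aronow and Lopatto (2026) match the moments of a rough design density for variance estimation. In our examples the design is uniform on both candidate sets, and the roughness lies in the dependence between them. The first estimator combines the link between multiaccuracy and weighting (Kim et al., 2022) with defensive forecasting (Vovk, Takemura and Shafer, 2005) and a Rademacher potential (Rakhlin, Shamir and Sridharan, 2012). The second uses a second-order correction as in Robins et al. (2017), with a selection rule that allows the wrong covariate sets to have arbitrary laws.

Section 2 sets out the problem and the estimators, and Section 3 states the theorems. Section 4 constructs the two examples. Section 5 concludes, and the Appendix contains all proofs.

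## 2. Estimation approach

### 2.1. Distance correlation after a screening step

We observe $n$ independent copies of $O=(X,\delta,\delta Y)$, where $X\in[0,1]^p$, $Y$ is real, and $\delta\in\{0,1\}$. For an unknown set $S$ of size $s$,
$$\Pr(\delta=1\mid X,Y)=\pi(Z),\qquad Z=X_S.\tag{2.1}$$
A successful first step supplies a set containing $S$. Its other elements are *false positives*.

Let $F$ and $F_k$ be the distribution functions of $Y$ and $X_k$. The targets are $F$ and the utilities
$$\omega_k=\frac{\mathrm{dcov}^2\{F_k(X_k),F(Y)\}}{\mathrm{dcov}\{F_k(X_k),F_k(X_k)\}\,\mathrm{dcov}\{F(Y),F(Y)\}}.\tag{2.2}$$
Here, for independent copies $(A_i,A_i')$ of $(A,A')$,
$$\mathrm{dcov}^2(A,A')=E\{|A_1-A_2|\,(|A'_1-A'_2|+|A'_3-A'_4|-2|A'_1-A'_3|)\}.\tag{2.3}$$
The mean-variance index used in the first step can be written as
$$\omega_k^\delta=\int\mathrm{cov}^2\{I(X_k\le x),\delta\}\,dF_k(x)\big/\mathrm{var}(\delta).$$

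The Hölder norm $\|g\|_\beta$ is the largest of the sup norms of the partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest ones. Fix $0<D_0\le1/4$ and $B\ge2$, and put
$$\Pi=\{g:[0,1]^s\to[D_0,1]:\ \|g\|_\beta\le B\}.$$

Both targets reduce to means $EW$ of known functions $W=W(X,Y)\in[0,1]$. Fix $0<v<v^*$ and put $\epsilon=n^{-v}$. We give two estimators of $EW$ with error $O(\epsilon)$. Below, $T$ and $T'$ range over all subsets of $\{1,\dots,p\}$ of size $s$.

### 2.2. Sequential imputation when $v\le\beta/s$

Let $\mathcal A$ consist of the functions $x\mapsto\pm1/g(x_T)$, for all $g\in\Pi$ and all $T$. With independent random signs $\sigma_j$, define
$$\Phi_i(e_1,\dots,e_i)=E_\sigma\sup_{a\in\mathcal A}\Big\{\sum_{j\le i}e_ja(X_j)+\sum_{i<j\le n}\sigma_ja(X_j)\Big\},$$
where $X_j$ denotes the covariate vector of the $j$th observation. For $i=1,\dots,n$ in turn, write $\phi_i(e)=\Phi_i(e_1,\dots,e_{i-1},e)$. Let $\hat W_i$ be the smallest minimizer of $\max\{\phi_i(-b),\phi_i(1-b)\}$ over $b\in[0,1]$, and set $e_i=\delta_i(W_i-\hat W_i)$. The estimator is
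$$\hat\theta=n^{-1}\sum_{i=1}^n\hat W_i.\tag{2.4}$$

### 2.3. Selection of the propensity covariates when $v>\beta/s$

This case occurs only if $s>4\beta$. Put $\ell=\lceil\beta\rceil$ and fix an integer $M\ge1/(vs/\beta-1)$. Divide $[0,1]^s$ into $K=\lceil\epsilon^{-1/\beta}\rceil^s$ equal cubes $Q$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $j$ on each cube.

Split the data into three equal parts, and let $\mathbb P_n$ be the average over the second. From each of the last two parts, take an independent Poisson number of observations with mean $n_1=n/6$. If a part is too small for this, output zero.

*Step 1.* For each $T$, use the first part to compute projection estimators of the density of $X_T$ and of its subdensity on $\{\delta=1\}$. Use piecewise polynomials of degree $2\ell$ on a coarser grid of $\lceil\epsilon^{-1/(2\beta)}\rceil^s$ cubes. Truncate the first estimator to $[1/B,B]$ and call it $\hat f_T$. From a finite $\epsilon$-net of $\Pi$, choose $\hat\pi_T$ nearest in sup norm to the second estimator divided by $\hat f_T$.

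*Step 2.* For each $T$, let $d\nu=\hat f_T\,dz$, and let $k_j$ be the kernel of the projection onto $\mathcal V_j$ in $L^2(\nu)$. An observation in a Poisson sample *survives* if the cube containing its $X_T$ holds at most $M$ points of that sample. Define
$$H_{T,j}(\phi,\phi')=n_1^{-2}\sum\phi(O)\,k_j(X_T,X_T')\,\phi'(O'),$$
where $O$ and $O'$ run over the survivors of the first and second Poisson samples. Let $R_T$ be the number of survivors in the first.

*Step 3.* Abbreviate $\hat\pi_T(X_T)$ to $\hat\pi_T$. For a large constant $C_1$, accept $T$ if
$$\max_{T'}\mathbb P_n\{(\hat\pi_T-\delta)(\hat\pi_T-\hat\pi_{T'})^3-\tfrac12(\hat\pi_T-\hat\pi_{T'})^4\}\le C_1\epsilon^2,\tag{2.5}$$
$$H_{T,2\ell}(1,1)-2R_T/n_1+\textstyle\int\hat f_T\le C_1\epsilon^2.\tag{2.6}$$

*Step 4.* Choose an accepted $T$ that minimizes $\mathbb P_n(\delta-\hat\pi_T)^2-H_{T,\ell}(\delta-\hat\pi_T,\delta-\hat\pi_T)$. Output
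$$\hat\theta=\mathbb P_n(\delta W/\hat\pi_T)-H_{T,\ell}(\delta W/\hat\pi_T^2,\ \delta-\hat\pi_T),\tag{2.7}$$
or zero if no set is accepted.

## 3. Theoretical properties

We use three conditions.

(A1) Equation (2.1) holds with $|S|=s$ and $\pi\in\Pi$.

(A2) $Z$ has a density $f\ge1/B$ on $[0,1]^s$, with $\|f\|_{2\beta}\le B$.

(A3) The denominators in (2.2) are at least a fixed constant $c_0\in(0,10^{-3}]$.

With $\beta=2$, Condition (A1) corresponds to Condition (C4) of Xia and Tang (2023). Condition (A2) is stronger than their (C3), and the upper bound needs it only when $s>4\beta$. Condition (A3) is needed only for the utilities.

Put $S_1=\{1,\dots,s\}$ and $S_2=\{1,\dots,s-1,s+1\}$. Whichever is true, the set $\{1,\dots,s+1\}$ has exactly one false positive. Infima below run over all estimators, including randomized ones.

**Theorem 1.** *Let $s>2\beta$, $p\ge s+1$ and $v>v^*$. For all large $n$ there are finite families $\mathcal P_1,\mathcal P_2$ of laws satisfying (A1)–(A3), with binary $Y$ and the following properties.*

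*(a) Under $\mathcal P_m$, the unique smallest set in (2.1) is $S_m$, and $Z$ is uniform. The covariates $X_k$, $k>s+1$, are uniform and independent of everything else.*

*(b) $E(Y\mid Z)$ is a linear combination, with bounded coefficients, of three fixed infinitely differentiable functions.*

*(c) $1/4\le\pi\le3/4$, and $\omega_k,\omega_k^\delta\ge c$ for all $k\le s+1$, where $c>0$ does not depend on $n$.*

*Nevertheless,*
$$\liminf_{n\to\infty}\ \inf_{\hat F}\ \max_{P\in\mathcal P_1\cup\mathcal P_2}P\{|\hat F(0)-F(0)|>n^{-v}\}\ge\tfrac12.\tag{3.1}$$
*If $s\ge2$, the same bound holds for estimating $\omega_1$.*

By (a) and (c), the first step has an easy task: $s+1$ covariates have signals of constant size and the others have none. By (b), an analyst who knew $S$ could impute by least squares and obtain the root-$n$ rate. The whole loss is due to the false positive. The proof also shows that no further selection step can identify it asymptotically better than by guessing.

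**Theorem 2.** *Let $0<v<v^*$, $0<\xi<1-v/v^*$ and $\log p\le n^\xi$. Assume (A1), and also (A2) if $v>\beta/s$. There are a constant $C$ and an estimator $\hat F$, which does not use $S$, such that for all large $n$, uniformly over these laws,*
$$\Pr(\|\hat F-F\|_\infty>Cn^{-v})\le\exp(-n^\xi).$$
*If (A3) also holds, there are estimators $\hat\omega_k$ for which $\max_{k\le p}|\hat\omega_k-\omega_k|$ obeys the same bound.*

**Corollary 1.** *Let $s+1\le d\le p$ and $\log p=n^{o(1)}$. Consider all laws satisfying (A1), (A2) and $S\subseteq\{1,\dots,d\}$. The supremum of the exponents $v$ for which some estimator satisfies $\sup_PP(\|\hat F-F\|_\infty>n^{-v})\to0$ is $v^*$, whatever the value of $d$. If $s\ge2$ and (A3) is added, the same is true for $\max_k|\hat\omega_k-\omega_k|$.*

For $\beta=2$ the exponents are as follows.

| $s$ | 1 to 4 | 5 | 6 | 7 | 8 | 9 or more |
|---|---|---|---|---|---|---|
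| $v^*$ | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | $4/(s+8)$ |

Under (A1) and (A3), the range $v<1/3$ of Xia and Tang (2023) can therefore be enlarged when $s\le5$, and it is exactly right when $s=6$.

**Remark 1.** For $\beta=2$, the laws in Theorem 1 satisfy the distributional conditions (C1)–(C4) and (C7) of Xia and Tang (2023), with constants free of $n$. Hence, when $s\ge7$ and $v^*<v<1/3$, their bound on $\max_k|\hat\omega_k-\omega_k|$ cannot hold uniformly under those conditions, for any estimator. We make no claim against the sure screening inclusion itself. Their statement also has a side condition $c_2\le c_3n^{-\alpha}$. We take it to concern a constant of their proof, since the constant $c_2$ in their (C1) is at least $1/2$.

The covariate law behind Theorem 1 is singular. The threshold $s=2\beta$ does not depend on this feature.

**Theorem 3.** *Let $s>2\beta$, $p\ge s+1$, $0<\kappa\le1/2$ and $v>2\beta/(2\beta+s)$. For all large $n$ there are finite families $\mathcal P_1,\mathcal P_2$ satisfying (A1), (A2) and property (a), for which (3.1) holds. In these families $Y$ is binary, $E(Y\mid Z)$ is affine, and $X$ has a joint density between $1-\kappa$ and $1+\kappa$.*

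## 4. Two examples

Write $U=(X_1,\dots,X_{s-1})$, $V_1=X_s$ and $V_2=X_{s+1}$, so that $Z=(U,V_m)$ under $\mathcal P_m$. All other covariates are independent uniform noise. In this section and in the proofs of Theorems 1 and 3, $N$ is a large integer and $\epsilon=c_1N^{-\beta}$ for a small constant $c_1$. "Smooth" means infinitely differentiable.

### 4.1. A false positive that is a contaminated copy

The two covariates $V_1,V_2$ will disagree with a hidden local frequency $t$. The propensity score will carry a small perturbation $\eta$. Only disagreements can reveal which covariate drives the missingness, so the evidence is proportional to $t\eta$. The target, however, moves with the integral of $\eta$. We make $t\eta$ orthogonal to all polynomials in $t$ of low degree, while keeping the integral of $\eta$ positive.

*Fixed functions.* Put $I=[0,1/3)$, $I'=[1/3,2/3)$ and $I_0=[1/9,2/9)$. Choose smooth nonnegative functions as follows:

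- $a\le1/20$ is supported inside $I$ and equals $1/20$ on $I_0$.
- $g\le4$ is a probability density supported inside $I'$.
- $\gamma\not\equiv0$ is supported in $(2/3,5/6)^s$, and $\|\gamma\|_\beta\le1/4$.
- $\psi$ is supported in $(-1,1)^{s-1}$, and $\sum_{k\in\mathbb Z^{s-1}}\psi(u-k)=1$. If $s=1$, take $\psi=1$.
- $\varphi$ is supported in $(0,1)$ and has integral one.

*Boxes.* Cut $I_0$ into $2^{s-1}N$ equal layers, and give each label $e\in\{0,1\}^{s-1}$ to $N$ of them. A box is the product of a nonempty set
$$\{u\in[0,1)^{s-1}:Nu-k\in[-1,1)^{s-1}\},\qquad k\equiv e\pmod 2,$$
and a layer with label $e$. The boxes partition $[0,1)^{s-1}\times I_0$, and each has volume $O(N^{-s})$. For a fixed integer $J$, cut each layer into $2J$ equal slots, numbered $i=0,\dots,2J-1$. Let $\varphi_N$ consist of a copy of $\varphi$ on each slot, rescaled in width only.

*Hidden shifts.* Let $\zeta$ be a primitive $2J$th root of unity, and put
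$$\tau_i=\tfrac12-\tfrac18(\zeta^i+\zeta^{-i})\in[\tfrac14,\tfrac34].$$
Each box has its own shift $\vartheta\in\{0,\dots,2J-1\}$. On slot $i$ of a box with index $k$ and shift $\vartheta$, set
$$t(u,x)=\tau_{i+\vartheta},\qquad \eta(u,x)=\epsilon\,\psi(Nu-k)\,\varphi_N(x)\,\frac{(-1)^{i+\vartheta}}{\tau_{i+\vartheta}}.$$
Outside the boxes, set $t=1/2$ and $\eta=0$.

*The laws.* Let $U$ be uniform. Given $U=u$, the law of $(V_1,V_2)$ has two parts:

- For $x\in I$ and $x'\in I'$, it has planar density $3t(u,x)$ at both $(x,x')$ and $(x',x)$.
- On the diagonal $V_1=V_2=x$, its density in $x$ is $1-t(u,x)$ on $I$, $1/2$ on $I'$, and $1$ on $[2/3,1]$.

Put $\pi=(1+\eta)/2+\gamma$. For $m=1,2$, define
$$
\begin{aligned}
\Pr(\delta=1\mid X,Y)&=\pi(U,V_m),\\
\Pr(Y=1\mid X)&=\frac{a(V_1)g(V_2)}{3t(U,V_1)}\cdot\frac{\pi(U,V_1)}{\pi(U,V_m)}+\gamma(U,V_1).
\end{aligned}\tag{4.1}
$$
The family $\mathcal P_m$ of Theorem 1 consists of these laws for all choices of the shifts.

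### 4.2. A false positive that is nearly independent

Let $N\ge4$ be even. Divide $[0,1]^s$ into cubes $Q$ of side $1/N$, each with a sign $\sigma_Q$. Let $Q'$ be $Q$ shifted by $1/2$, modulo one, in the last coordinate. Let $\psi_Q$ be a rescaled copy of a fixed smooth function, equal to one on $Q$ and zero outside the concentric cube of side $2/N$. Put
$$\chi=\sigma_Q-\sigma_{Q'}\ \text{ on }Q,\qquad \eta=\epsilon\sum_Q\sigma_Q\psi_Q,\qquad g(x)=\kappa(x-\tfrac12),\qquad h(x)=\tfrac{1+x}{8}.$$
Give $(U,V_1,V_2)$ the density $\rho=1+\chi(U,V_1)g(V_2)$. Fix a smooth function $\pi_0(u)\in[1/3,1/2]$ that depends on every coordinate of $u$ and has $\|\pi_0\|_\beta\le1$. The families of Theorem 3, indexed by the signs, are

| | $\Pr(\delta=1\mid X,Y)$ | $\Pr(Y=1\mid X)$ |
|---|---|---|
| $\mathcal P_1$ | $\pi_0(U)\{1+\eta(U,V_1)\}$ | $h(V_2)\{1+\epsilon g(V_2)\}/\rho$ |
| $\mathcal P_2$ | $\pi_0(U)\{1+\epsilon g(V_2)\}$ | $h(V_2)/\rho$ |

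## 5. Conclusions

Under (A1) and (A2), and with $\log p=n^{o(1)}$, reducing the candidate propensity covariates from $p$ to $s+1$ leaves the minimax exponent unchanged. A faster uniform rate requires something beyond a sure screening first step, such as a restriction on the dependence among the retained covariates.

The estimators of Section 2 search over all covariate sets and use the model constants. They establish attainability and are not practical proposals. We have not determined whether (A2) can be weakened to $\beta$-Hölder smoothness when $s>4\beta$. Nor have we found the exact exponent when the joint density is bounded above and below. For $s>2\beta$, Theorems 2 and 3 place it between $v^*$ and $2\beta/(2\beta+s)$.

## Appendix

Constants $c,C>0$ may change between occurrences. They do not depend on $n$, $p$ or the law.

### A.1. Proof of Theorem 1

Fix $v'\in(v^*,v)$ and put $N=\lceil n^{v'/\beta}\rceil$. Since $s>2\beta$, the number $v'$ exceeds both $\beta/s$ and $2\beta/(4\beta+s)$. We can therefore fix $J$ so that
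$$nN^{-s}\to0,\qquad n^2N^{-4\beta-s}\to0,\qquad n(nN^{-s})^J\to0.\tag{A.1}$$
The derivatives of $\eta$ of order $j$ are $O(\epsilon N^j)$. Choose $c_1$ so small that $\|\eta\|_\beta\le1/2$. Let the shifts be independent and uniform, and write $E_\vartheta$ for the average over them.

**Step 1: three identities.** The average of $(-1)^i\zeta^{ri}$ over $i=0,\dots,2J-1$ is one if $r\equiv J\pmod{2J}$, and zero otherwise. The expansion $1/\tau_i=2\sum_{l\ge0}4^{-l}(\zeta^i+\zeta^{-i})^l$ has nonnegative coefficients. Hence
$$A_J:=\frac1{2J}\sum_i\frac{(-1)^i}{\tau_i}\ge2\cdot4^{-J}>0.$$
The layers with a given label have total length $2^{1-s}/9$, and the translates of $\psi$ sum to one. So for every $u$ and every choice of shifts,
$$\int_It(u,x)\,dx=\frac16,\qquad \int_I\eta(u,x)\,dx=\bar\eta:=\frac{2^{1-s}A_J}{9}\,\epsilon.\tag{A.2}$$

Within a box, $\eta(z)t(z)$ is a nonrandom multiple of $(-1)^\vartheta$. A product of $l$ values of $t$ is a linear combination of the $\zeta^{r\vartheta}$ with $|r|\le l$. Thus, for any points of one box,
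$$E_\vartheta\{\eta(z)t(z)\,t(z_1)\cdots t(z_l)\}=0,\qquad 0\le l<J.\tag{A.3}$$

**Step 2: properties (a)–(c) and separation.** By (A.2), both $V_1$ and $V_2$ are uniform given $U$. The functions $\eta$ and $\gamma$ have disjoint supports, so $1/4\le\pi\le3/4$ and $\pi\in\Pi$. The two terms of $\Pr(Y=1\mid X)$ also have disjoint supports, and are at most $2/5$ and $1/4$. The laws are therefore well defined and satisfy (A1) and (A2).

No coordinate of $U$ can be dropped from (2.1), because of $\gamma$. Given $U$, and given a value in $I'$ for the other $V$, the variable $V_m$ has positive density on $I$. There $\eta(U,\cdot)$ is not constant. So $V_m$ cannot be dropped either, which proves (a).

Let $\bar a=\int a$ and $\bar\gamma=\int\gamma$. We have $\gamma(U,V_1)=\gamma(U,V_2)$ almost surely, and $\pi(u,x')=1/2$ for $x'\in I'$. Integrating (4.1) and using (A.2) gives
$$E\{Y\mid Z=(u,x)\}=\begin{cases}a(x)+\gamma(u,x),&m=1,\\ (\bar a+\bar\eta/20)\,g(x)+\gamma(u,x),&m=2.\end{cases}\tag{A.4}$$
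This proves (b). It also shows that $\theta_m=\Pr(Y=1)=1-F(0)$ is constant on $\mathcal P_m$, with
$$\theta_1=\bar a+\bar\gamma\in[1/180,\,1/10],\qquad \theta_2-\theta_1=\bar\eta/20\asymp n^{-v'}.\tag{A.5}$$

Inserting $|y-y'|=\int\{I(y\le x)-I(y'\le x)\}^2dx$ in (2.3) gives
$$\mathrm{dcov}^2(A,A')=4\iint\mathrm{cov}^2\{I(A\le x),I(A'\le y)\}\,dx\,dy.$$
For uniform $X_k$ and binary $Y$ with mean $\theta$, we have $F(Y)=1-\theta+\theta Y$, and so
$$\omega_k=\frac{\sqrt{90}}{\theta(1-\theta)}\int_0^1\mathrm{cov}^2\{I(X_k>x),Y\}\,dx.\tag{A.6}$$
The denominator in (2.2) equals $4\theta^2(1-\theta)/\sqrt{90}$. It is at least $10^{-5}$ for large $n$. This gives (A3) when $c_0\le10^{-5}$; Step 5 covers the remaining values of $c_0$.

Let $k\le s+1$ and $x\ge5/6$. If $X_k$ is a coordinate of $U$, then (A.2) and (A.4) show that the covariances of $I(X_k>x)$ with $Y$ and with $\delta$ both equal $-(1-x)\bar\gamma$. If $X_k$ is $V_1$ or $V_2$, they equal $-(1-x)\theta_m$ and $-(1-x)(\bar\gamma+\bar\eta/2)$. This proves (c).

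If $s\ge2$, the integral in (A.6) for $k=1$ is positive and depends only on $\gamma$. By (A.5), $\omega_1$ is then constant on each family, and its two values differ by at least $cn^{-v'}$.

**Step 3: one box.** Assign an observation to the box, if any, that contains $z=(U,\min\{V_1,V_2\})$. On the event that there is no such box, the observed law depends on neither $m$ nor the shifts. A given box has probability
$$w=\int_{\rm box}(1+t)=\tfrac32\,\mathrm{vol}(\mathrm{box})\le CN^{-s},$$
which also depends on neither.

Within a box, use Lebesgue measure on the diagonal and off-diagonal parts as the dominating measure. The covariate density is $\rho=1-t(z)$ on the diagonal and $\rho=3t(z)$ off it. Put $\chi_m=I(V_m\in I)$ and $b=a(V_1)g(V_2)$, so that $b\le\rho/2$. With $\eta=\eta(z)$, the density $p_m$ of an observation is given by
$$2p_m=\begin{cases}\rho(1-\chi_m\eta),&\delta=0,\\ \rho(1+\chi_m\eta)-b(1+\eta),&\delta=1,\ Y=0,\\ b(1+\eta),&\delta=1,\ Y=1.\end{cases}$$
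Write $p_m=q+r_m$, where $q$ is obtained by setting $\eta=0$. Then:

1. $q$ is affine in $t(z)$ with nonrandom coefficients, and integrates to $w$.
2. $|r_m|\le C\epsilon q$.
3. $r_1-r_2$ is a nonrandom multiple of $\eta(z)t(z)$, because $\chi_1=\chi_2$ on the diagonal.

For observations $o_1,\dots,o_j$ in the box, put $\bar p_m=E_\vartheta\prod_ip_m(o_i)$ and $\bar q=E_\vartheta\prod_iq(o_i)$. Expand the products. The part of $\bar p_1-\bar p_2$ that is linear in the $r_m$ is
$$\sum_{i=1}^jE_\vartheta\Big\{(r_1-r_2)(o_i)\prod_{l\ne i}q(o_l)\Big\}.$$
By (A.3), it vanishes for $j\le J$. For every $j$, its absolute value is at most $Cj\epsilon\bar q$. The remaining terms are absent for $j=1$, and otherwise total at most $C^j\epsilon^2\bar q$. Also, $\bar p_2\ge2^{-j}\bar q$ for large $n$, and $\int\bar q=w^j$. The Kullback–Leibler divergence between the conditional densities $\bar p_m/w^j$ is therefore at most
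$$w^{-j}\int\frac{(\bar p_1-\bar p_2)^2}{\bar p_2}\le C^j\{\epsilon^4I(j\ge2)+\epsilon^2I(j>J)\}.\tag{A.7}$$

**Step 4: the whole sample.** The assignments to boxes have the same law under both mixtures and are independent of the shifts. Given the assignments, different boxes are independent, so their divergences add. A box receives $j$ observations with probability at most $(nw)^j/j!$, and the values of $w$ sum to at most one. By (A.7) and (A.1), the divergence between the two mixtures is at most
$$Cn\epsilon^4(nN^{-s})+Cn\epsilon^2(nN^{-s})^J\to0.$$
By Pinsker's inequality, the two error probabilities of any test between the mixtures have sum $1-o(1)$. The targets differ by at least $cn^{-v'}>2n^{-v}$. Choosing the target value nearest to an estimator gives a test, and (3.1) follows for both $F(0)$ and $\omega_1$.

**Step 5: the constant in (A3).** If $c_0>10^{-5}$, modify every law by resetting $Y$ to one, independently, with probability $1/10$. This applies the same random map to the observed data under both mixtures, so it cannot increase their divergence. Properties (a) and (c) persist, since covariances with $Y$ are multiplied by $9/10$. The new means lie in $[1/10,1/5]$ and differ by $0.9\bar\eta/20$. Thus both separations persist, and $4\theta^2(1-\theta)/\sqrt{90}>10^{-3}$.

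Finally, the new regression functions lie in the span of the three fixed functions $0.1+0.9(a+\gamma)$, $0.1+0.9\gamma$ and $g$. Hence (b) also persists. ∎

### A.2. Proof of Theorem 2

Here $\epsilon=n^{-v}$. Put $L=n^{1-v/v^*}$, so that $L\le n\epsilon^2$ and $\log(np)=o(L)$. Call an event *likely* if it fails with probability at most $(np)^Ce^{-cL}$. An intersection of $(np)^C$ likely events is likely. For large $n$, this failure probability is below $\exp(-n^\xi)$.

**Lemma 1.** *Assume (A1) and $v\le\beta/s$. For the estimator (2.4), the event $|\hat\theta-EW|\le C\epsilon$ is likely.*

*Proof.* The function $\phi=\phi_i$ is convex, and $\Phi_{i-1}=\{\phi(-1)+\phi(1)\}/2$. We claim that some $b\in[0,1]$ satisfies $\max\{\phi(-b),\phi(1-b)\}\le\Phi_{i-1}$.

If $\phi(0)\ge\phi(1)$, take $b=0$. If $\phi(0)\ge\phi(-1)$, take $b=1$. Otherwise, continuity gives $b$ with $\phi(-b)=\phi(1-b)$. This common value equals $(1-b)\phi(-b)+b\phi(1-b)$. It is at most $\Phi_{i-1}$, because $\phi$ lies below its chord on $[-1,1]$ and $(1-b)(-b)+b(1-b)=0$. This proves the claim.

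Since $e_i\in[-\hat W_i,1-\hat W_i]$, convexity gives $\Phi_i\le\Phi_{i-1}$. Hence, for every data set,
$$\Big|\sum_i\frac{\delta_i(W_i-\hat W_i)}{\pi(Z_i)}\Big|\le\Phi_n\le\Phi_0.\tag{A.8}$$

The logarithm of the sup norm $r$-covering number of $\Pi$ is at most $Cr^{-s/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $\mathcal A$ it is therefore at most $C(r^{-s/\beta}+\log 2p)$. Dudley's chaining bound, stopped at scale $\epsilon$, gives
$$\Phi_0/n\le C\epsilon+Cn^{-1/2}\int_\epsilon^{1/D_0}\{r^{-s/(2\beta)}+(\log 2p)^{1/2}\}\,dr\le C\epsilon.$$
The last step uses $s/(2\beta)\le1/(2v)$, $1/(2v)>1$ and $\log p\le n\epsilon^2$.

Condition on all covariates and responses. Then $\hat W_i$ depends only on $\delta_1,\dots,\delta_{i-1}$, so the terms $\{1-\delta_i/\pi(Z_i)\}(W_i-\hat W_i)$ are bounded martingale differences. By Azuma's inequality, it is likely that their sum is at most $Cn\epsilon$ in absolute value. Together with (A.8), this gives $|\hat\theta-n^{-1}\sum_iW_i|\le C\epsilon$. Hoeffding's inequality completes the proof. ∎

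**Lemma 2.** *Assume (A1), (A2) and $v>\beta/s$. For the estimator (2.7), the event $|\hat\theta-EW|\le C\epsilon$ is likely.*

*Proof.* Now $v^*=2\beta/(4\beta+s)$. The definitions give
$$\sqrt K\,L/n\asymp\epsilon^2,\qquad K\ge n^{1+1/M},\qquad \sqrt{L/n}\le C\epsilon^2.\tag{A.9}$$
The Poisson samples exceed the available data with probability at most $2e^{-cn}$. We may therefore treat them as exact, independent Poisson processes.

**Step 1: the initial estimators.** The coarse grid has $O(\sqrt K)$ cubes. For $T=S$, the projection estimators of $f$ and $f\pi$ have uniform biases $O(\epsilon)$ and $O(\epsilon^{1/2})$. By Bernstein's inequality, it is likely that their random errors are uniformly $O\{(\sqrt KL/n)^{1/2}\}=O(\epsilon)$. Thus
$$\|\hat f_S-f\|_\infty\le C\epsilon,\qquad\|\hat\pi_S-\pi\|_\infty\le C\epsilon^{1/2}.\tag{A.10}$$
Condition on a first part for which (A.10) holds, and write $r_T=\pi(Z)-\hat\pi_T(X_T)$.

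**Step 2: concentration.** Fix $T$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. On each cube $Q$, let $\lambda$ be the probability that a Poisson variable with mean $n_1\Pr(X_T\in Q)$ is less than $M$. Put $d\mu=\lambda(X_T)\,dP$, and write $\mu(Q)$ for $\mu(X_T\in Q)$. The expected sum of a function $\phi$ over the survivors of one sample is $n_1\int\phi\,d\mu$.

Define $u_j\phi=\int k_j(\cdot,X_T)\phi\,d\mu\in\mathcal V_j$. Then
$$\langle u_j\phi,g\rangle=\int\phi\,g(X_T)\,d\mu\quad(g\in\mathcal V_j),\qquad EH_{T,j}(\phi,\phi')=\langle u_j\phi,u_j\phi'\rangle.\tag{A.11}$$
Put $w=u_{2\ell}1$ and $\Xi_T=\|w-1\|^2$. Since $\int_Qw\,d\nu=\mu(Q)$, the Cauchy–Schwarz inequality gives
$$\Gamma:=K\sum_Q\mu(Q)^2\le C(1+\Xi_T).$$

The kernels are bounded by $CK$ and vanish unless both arguments lie in one cube. For bounded $\phi,\phi'$, the cubes thus make independent contributions to $H_{T,j}(\phi,\phi')$. Each is bounded by $CK/n^2$ and has mean absolute value at most $CK\mu(Q)^2$. The variance is therefore at most $C\Gamma K/n^2$. By Bernstein's inequality and (A.9), it is likely that
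$$|H_{T,j}-EH_{T,j}|\le C\{\sqrt{\Gamma KL}/n+KL/n^2\}\le C\epsilon^2(1+\Xi_T).\tag{A.12}$$
It is also likely that $R_T/n_1$ and every average $\mathbb P_n$ in Section 2.3 lie within $C\epsilon^2$ of their means. We work on the event that these bounds hold for all the statistics used, and for all $T$ and $T'$.

**Step 3: the two tests.** Let $G(T,T')$ be the mean of the average in (2.5), and put $\Delta=\hat\pi_T-\hat\pi_{T'}$. By (A.10) and the inequality $|r\Delta^3|\le\Delta^4/4+Cr^4$,
$$G(S,T')=E(-r_S\Delta^3-\Delta^4/2)\le C\epsilon^2,$$
$$G(T,S)=E(\Delta^4/2-r_S\Delta^3)\ge E\Delta^4/4-C\epsilon^2.$$

The statistic in (2.6) has mean $\Xi_T$. For $T=S$, we have $1-\lambda\le(Cn/K)^M\le C/n$. The function $w$ is then the projection of $\varrho=\lambda f/\hat f_S$, and $\|\varrho-1\|_\infty\le C\epsilon$. Hence $\Xi_S\le C\epsilon^2$.

It follows that $S$ is accepted if $C_1$ is large. Conversely, the lower bound on $G(T,S)$ and (A.12) show that, for large $n$, every accepted $T$ satisfies
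$$Er_T^4\le C\epsilon^2,\qquad\Xi_T\le C\epsilon^2.\tag{A.13}$$

**Step 4: the selected set.** Put $u=u_\ell(\delta-\hat\pi_T)=u_\ell r_T$ and $\Lambda_T=Er_T^2-\|u\|^2$. For accepted $T$, the selection criterion is within $C\epsilon^2$ of $\Lambda_T+E\{\pi(1-\pi)\}$.

For $T=S$, the function $u$ is the projection of $r_S\varrho$. Since $\|r_S\|_\beta\le2B$, Taylor approximation gives $\|r_S\varrho-u\|\le C\epsilon$. Moreover, $\|r_S\varrho\|^2=E(r_S^2\varrho\lambda)\ge(1-C\epsilon)Er_S^2$, and $Er_S^2\le C\epsilon$. So $\Lambda_S\le C\epsilon^2$. The selected set $T$ therefore satisfies
$$\Lambda_T\le C\epsilon^2.\tag{A.14}$$

**Step 5: the bias.** Let $T$ be the selected set and $r=r_T$. Expectations below are over a new observation. Call $Q$ heavy if $\mu(Q)>2\nu(Q)$, and light otherwise. Split $u=u_{\rm h}+u_{\rm l}$ accordingly. On every cube,
$$\sup_Q|u|\le CK\int_Q|r|\,d\mu.\tag{A.15}$$
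On a heavy cube,
$$\int_Q(w-1)^2d\nu\ge\{\mu(Q)-\nu(Q)\}^2/\nu(Q)\ge cK\mu(Q)^2.$$
With $|r|\le1$, (A.15) and (A.13), this gives
$$\|u_{\rm h}\|^2+\int|u_{\rm h}|\,d\mu\le C\sum_{Q\ {\rm heavy}}K\mu(Q)^2\le C\epsilon^2.$$
On a light cube $\mu(Q)\le C/K$. So (A.15) and Hölder's inequality give $\int u_{\rm l}^4\,d\nu\le CEr^4\le C\epsilon^2$.

Now $u_{\rm l}\in\mathcal V_\ell$, $u_{\rm l}^2\in\mathcal V_{2\ell}$ and $\lambda^2\le\lambda$. By (A.11), (A.13) and (A.14),
$$
\begin{aligned}
E(r-\lambda u_{\rm l})^2&\le Er^2-2\|u_{\rm l}\|^2+\langle u_{\rm l}^2,w\rangle\\
&=\Lambda_T+\|u_{\rm h}\|^2+\langle u_{\rm l}^2,w-1\rangle\le C\epsilon^2.
\end{aligned}
$$
Hence $E|r-\lambda u|\le C\epsilon$. By Step 2 and (A.13), $\hat\theta-EW$ is within $C\epsilon^2$ of
$$E\Big\{W\Big(\frac\pi{\hat\pi_T}-\frac{\pi\lambda u}{\hat\pi_T^2}-1\Big)\Big\}=E\Big\{W\,\frac{\pi\cdot(r-\lambda u)-r^2}{\hat\pi_T^2}\Big\}.$$
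This is $O(\epsilon)$, because $Er^2\le(Er^4)^{1/2}\le C\epsilon$. ∎

**Completion of the proof.** Use half of the sample to form grids. The grid for $X_k$ consists of its observed values, and the grid for $Y$ consists of the observed responses. Add $\pm\infty$ to each grid. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $F_k$ and to $\Pr(Y\le y,\delta=1)$. Since $\pi\ge D_0$, it is likely that every interval containing no grid point has probability at most $C\epsilon$.

On the other half, apply the appropriate lemma to $W=I(X_k\le x,Y\le y)$, for every $k$ and all grid points $x,y$. Extend the estimates as step functions. It is likely that they approximate all the joint distribution functions of $(X_k,Y)$ within $C\epsilon$ in sup norm. Replace each by a bivariate distribution function whose distance from it is within $\epsilon$ of the smallest possible. The error remains $O(\epsilon)$. Let $\hat F$ be the response marginal for $k=1$, and let $\hat\omega_k$ be (2.2) evaluated at the $k$th estimated law.

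Each squared distance covariance in (2.2) then has error $O(\epsilon)$. Indeed, replacing $F_k$ and $F$ inside the integrands of (2.3) changes them by $O(\epsilon)$. Next replace the law of one independent copy at a time. As a function of that copy, each term is a product of a function of $X_k$ and a function of $Y$, both with bounded sup norm and total variation. Such a product is a signed mixture of indicators of quadrants, with bounded total mass. Each replacement therefore costs $O(\epsilon)$. Condition (A3) now gives $\max_k|\hat\omega_k-\omega_k|\le C\epsilon$. ∎

### A.3. Proof of Corollary 1

Theorem 2 gives every exponent below $v^*$. For $s>2\beta$, Theorem 1 excludes every larger one.

For $s\le2\beta$ and $v>1/2$, take $X$ uniform, fix $S$ and $\pi$, and let $\Pr(Y=1\mid X)=\theta+(X_1-1/2)/4$. Compare $\theta=1/4$ with $\theta=1/4+n^{-v'}$, where $1/2<v'<v$. The divergence between the samples is $O(n^{1-2v'})\to0$. Both $F(0)$ and, by (A.6), $\omega_1$ change by at least $cn^{-v'}$. The testing argument of Section A.1 applies. ∎

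### A.4. Proof of Theorem 3

Fix $v'$ with $2\beta/(2\beta+s)<v'<v$, and take an even $N\asymp n^{v'/\beta}$. We have $|\chi g|\le\kappa$, $\int g=0$ and $\int\chi(u,x)\,dx=0$. So $\rho$ has the stated bounds, and both $(U,V_1)$ and $(U,V_2)$ are uniform. For small $c_1$ and large $n$, both propensity scores lie in $\Pi$ and depend on all $s$ of their arguments. All conditional probabilities in Section 4.2 are bounded away from zero and one.

Under $\mathcal P_1$, $E(Y\mid Z)$ is the constant $\int h(1+\epsilon g)=3/16+\kappa\epsilon/96$. Under $\mathcal P_2$ it is $h(V_2)$, whose mean is $3/16$. The two values of $F(0)$ thus differ by $\kappa\epsilon/96$.

Let the signs be independent and uniform. At every point,
$$E_\sigma\chi=E_\sigma\eta=0,\qquad E_\sigma(\chi\eta)=\epsilon.$$
After averaging over the signs, the density of $X$ is one under both families. Its subdensity on $\{\delta=1\}$ is $\pi_0(1+\epsilon g)$, and its subdensity on $\{\delta=1,Y=1\}$ is $\pi_0h(1+\epsilon g)$, again under both. A single observation therefore has the same law under the two mixtures.

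Condition on the $n$ values of $(U,V_1)$, which are uniform and independent of the signs. The conditional law of an observation in cube $Q$ involves only the signs of $Q$, its neighbours and $Q'$. Link two observations if these sets of signs overlap. A given pair is linked with probability at most $CN^{-s}$, and distinct connected components are conditionally independent.

A component with one observation contributes nothing to the divergence. For fixed signs, the likelihood ratio of one observation is uniformly $1+O(\epsilon)$. By joint convexity, a component with $j\ge2$ observations contributes at most $Cj\epsilon^2$. The expected number of observations in such components is at most $Cn^2N^{-s}$. The total divergence is thus at most
$$Cn^2N^{-s-2\beta}\to0,$$
and the testing argument of Section A.1 gives (3.1). ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

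Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics* 23, pp. 11–29.

Cheng, P. E. and Chu, C. K. (1996). Kernel estimation of distribution functions and quantiles with missing data. *Statistica Sinica* 6, pp. 63–78.

Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association* 110, pp. 630–641.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, pp. 849–911.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100, pp. 417–430.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences* 119, e2108097119.

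Lai, P., Liu, Y., Liu, Z. and Wan, Y. (2017). Model free feature screening for ultrahigh dimensional data with responses missing at random. *Computational Statistics and Data Analysis* 105, pp. 201–216.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, pp. 221–253.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, pp. 1129–1139.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *Advances in Neural Information Processing Systems* 25.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *The Annals of Statistics* 45, pp. 1951–1987.

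Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, pp. 1305–1321.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, pp. 365–372.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics* 47, pp. 857–883.

Xia, L. and Tang, N. (2023). Feature screening via distance correlation for ultrahigh dimensional data with responses missing at random. *Statistica Sinica* 33, pp. 1169–1191.
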